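# The Exact Load of Selfish Coded Caching With Uncoded Placement and Symmetric File Demand Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In selfish coded caching, each user stores content only from its file demand set (FDS), that is, from the files it may request. For the symmetric structure in which each file interests $\alpha$ out of $K$ users, Brunero and Elia bounded from below the worst-case load under uncoded and selfish placement, and matched their bound for special demands. Can every demand be served at that load? And what is the best use of the preferences when the users are not selfish? We answer both questions under uncoded placement. First, we show that the bound is the exact optimal load for all $\alpha<K$ and all cache sizes. The delivery is an explicit linear code built from Vandermonde minors, and it also gives the exact worst-case load of every symmetric placement that favors interested users. Second, we determine the optimal unselfish load up to a relative error $O(1/K)$, uniformly in the other parameters. Together, these results show that the largest loss caused by selfishness in this setting is a factor $(\frac{5\sqrt5-11}{2}+o(1))K$.

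## I. Introduction

Coded caching uses the memories of the receivers to make one transmission useful to many of them. With $K$ users and a library that fits $t$ times in their combined caches, the Maddah-Ali and Niesen (MAN) scheme [1] has load $(K-t)/(t+1)$. This is optimal under uncoded placement when there are at least $K$ files [2], [3]. That conclusion relies on every user being able to request every file.

### A. Selfish Caching With Heterogeneous Preferences

When the users have different FDSs, exact results are known mainly for small or special systems. The two-user case is studied in [6], [7], and location-based content in [10]. For groups of users with common and unique files, schemes appear in [8], and the optimal load under uncoded placement is found within a factor of $2$ in [9].

The closest work is that of Brunero and Elia [4], [5], who introduced the symmetric FDS structure. They proved a converse for uncoded and selfish placement, and deduced that the selfish coding gain is below $1/(1-\alpha/K)$. In [5] they also proposed a placement and matched the converse for special demands, namely the so-called $\alpha$-demands and circular demands in small systems. They left the general delivery problem open. Its difficulty is that the side information depends on a directed graph that changes with the demand, and this can be any directed graph of out-degree $\alpha-1$. Their unselfish benchmark is the MAN scheme, which ignores the preferences, so the unselfish optimum also remained open.

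### B. Main Contributions

All caching results below concern the worst-case load under uncoded placement.

First, we give one delivery scheme that meets the converse of [4] for every demand (Theorem 1). It follows from a general index coding result (Theorem 2), which also gives the exact load of a large class of unselfish placements.

Secondly, we prove a converse for arbitrary uncoded placement on the symmetric structure (Theorem 3). Up to a relative error $O(1/K)$, it is optimal to share the memory between the MAN scheme and the scheme in which each user stores its whole FDS. For example, suppose that each file interests 40% of the users and $K$ is large. Knowing the preferences then gives no first-order gain until each cache holds about 22.5% of the library.

The lower bound in Theorem 1 is due to [4], and the placement to [5]. The new ingredient is the delivery. Lemma 1 is an explicit version of the fact that exterior algebraic shifting fixes shifted families [11]. Determinantal constructions have been used for a different problem, exact repair, in [12].

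### C. Paper Outline

Section II describes the model. Section III states the results, gives the main proof and an example, and then proves the converses. Section IV concludes.

### D. Notation

We write $[n]=\{1,\dots,n\}$ and $[0:n]=\{0,\dots,n\}$, and set $\max\emptyset=0$. For a matrix $\mathbf A$, the submatrix with rows $\mathcal I$ and columns $\mathcal J$ is $\mathbf A_{\mathcal I,\mathcal J}$. The empty determinant is $1$. Throughout, $\mathbb F$ is any finite field of characteristic $2$ with at least $K$ elements, so determinants do not depend on the order of rows or columns.

## II. System Model

A server holds $N$ independent uniform files of $B$ bits and reaches $K$ users through an error-free broadcast link. Each user caches at most $MB$ bits before the requests are known. Each user then requests one file from its FDS. The requests are public, and the server sends at most $RB$ bits, from which every user must recover its file. The file size may be taken as large as needed.

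**Definition 1 (Symmetric $(K,\alpha,F)$ FDS Structure [4]).** For every $\mathcal S\subseteq[K]$ of size $\alpha$, the library has a class of $F\ge1$ files $W_{f,\mathcal S}$, $f\in[F]$. These files belong to the FDS of user $k$ if and only if $k\in\mathcal S$.

Thus $N=F\binom K\alpha$, and each FDS has $\alpha N/K$ files. Since $\alpha=K$ is the classical problem, we assume $\alpha\in[K-1]$. We put
$$\beta=K-\alpha,\qquad t=KM/N\in[0,\alpha].$$
At $t=\alpha$ each user can store its whole FDS, and the load is zero.

**Definition 2 (Uncoded and Selfish Placement).** A placement is *uncoded* if caches contain only copies of library bits. We denote by $W_{f,\mathcal S,\mathcal T}$ the bits of $W_{f,\mathcal S}$ stored by exactly the users in $\mathcal T$. The *type* of these bits is
$$(a,b)=(|\mathcal T\cap\mathcal S|,\ |\mathcal T\setminus\mathcal S|).$$
The placement is *selfish* if all bits have $b=0$.

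Let $R^\star_{\rm u}(t)$ be the infimum of the worst-case load over uncoded placements and arbitrary deliveries. Let $R^\star_{\rm u,s}(t)$ be the same infimum over uncoded and selfish placements.

For a given placement, $\mathbb E$ denotes the average over a uniformly chosen library bit. The memory constraint gives
$$\mathbb E[a+b]\le t. \tag{1}$$

## III. Main Results

Our first result settles the selfish problem.

**Theorem 1.** *For the symmetric $(K,\alpha,F)$ FDS structure, $R^\star_{\rm u,s}$ is the piecewise linear curve with corner points*
$$R^\star_{\rm u,s}(t)=\frac{\alpha-t}{t+1}+(K-\alpha)\Big(1-\frac t\alpha\Big),\qquad t\in[0:\alpha]. \tag{2}$$
*Each corner point is achieved for all demands with $\binom\alpha t$ subfiles per file and a scalar linear code over $\mathbb F$.*

The scheme does not need every class to be present.

**Corollary 1.1.** *The curve (2) is achievable with uncoded and selfish placement for every FDS structure in which each file interests exactly $\alpha$ users and all FDSs have the same size. Among these structures, the symmetric one therefore has the largest optimal load under uncoded and selfish placement.*

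Both statements come from an index coding theorem. A *shift* of a set $\mathcal J\subseteq[K-1]$ replaces one of its elements by a smaller positive integer not in $\mathcal J$. A *ranking* for user $k$ is a bijection $\pi_k:[K-1]\to[K]\setminus\{k\}$.

**Theorem 2.** *Let $n_{\mathcal J}$, $\mathcal J\subseteq[K-1]$, be nonnegative integers that do not decrease when $\mathcal J$ is shifted. Suppose that, for each $k$ and $\mathcal J$, user $k$ wants $n_{\mathcal J}$ symbols of $\mathbb F$ that are known to the users in $\pi_k(\mathcal J)$. For every choice of rankings, a scalar linear code of length*
$$\sum_{\mathcal J\subseteq[K-1]}n_{\mathcal J}\,(K-\max\mathcal J) \tag{3}$$
*satisfies all users. No code is shorter when $\pi_k(j)\equiv k+j \pmod K$ and the symbols are independent, uniform and known to no other users.*

To express the consequence for caching, define
$$\ell(a,b)=\Big(1-\frac a\alpha\Big)\times\begin{cases}\beta+\dfrac{\alpha}{a+1},&b=0,\\[2mm]\dfrac{\beta+1}{b+1},&b\ge1.\end{cases} \tag{4}$$

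**Corollary 2.1.** *On the symmetric structure, consider an uncoded placement in which every subfile of type $(a,b)$ has $\theta_{a,b}B$ bits, a whole number of field symbols. Suppose that it favors interested users, in the sense that $\theta_{a+1,b-1}\ge\theta_{a,b}$ whenever $a<\alpha$ and $b\ge1$. Then its optimal worst-case load is exactly $\mathbb E[\ell(a,b)]$.*

We next allow all uncoded placements. Let $R_{\rm env}$ be the lower convex envelope of the points
$$\Big(s,\frac{K-s}{s+1}\Big),\quad s\in[0:\alpha-1],\qquad\text{and}\qquad(\alpha,0).$$

**Theorem 3.** *For the symmetric $(K,\alpha,F)$ FDS structure and every real $t\in[0,\alpha]$,*
$$\Big(1-\frac{80}K\Big)R_{\rm env}(t)\le R^\star_{\rm u}(t)\le R_{\rm env}(t). \tag{5}$$
*Moreover, if $(K-t)^2\ge(K+1)(K-\alpha+1)$, then*
$$R^\star_{\rm u}(t)\ge\frac K{K+1}\cdot\frac{K-t}{t+1}. \tag{6}$$

The constant $80$ is not optimized. We can now compare the two optima.

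**Corollary 3.1.** *On the symmetric structure, let $K\to\infty$ with $\alpha/K\to\delta\in(0,1)$ and $M/N\to\gamma\in(0,\delta)$. Put $\gamma_0=1-\sqrt{1-\delta}$. Then*
$$\frac{R^\star_{\rm u,s}}K\to(1-\delta)\Big(1-\frac\gamma\delta\Big),\qquad R^\star_{\rm u}\to\begin{cases}(1-\gamma)/\gamma,&\gamma\le\gamma_0,\\(\delta-\gamma)/\gamma_0^2,&\gamma\ge\gamma_0.\end{cases}$$
*Furthermore, uniformly in $F$,*
$$\max_{\alpha\in[K-1]}\ \sup_{0\le t<\alpha}\ \frac{R^\star_{\rm u,s}(t)}{R^\star_{\rm u}(t)}=\Big(\frac{5\sqrt5-11}2+o(1)\Big)K. \tag{7}$$

### A. Main Proof

Here we prove achievability in Theorems 1 and 2 and in their corollaries. The converses are in Section III-C.

For $s\ge0$ and $i\ge1$, the family $\{\mathcal J:|\mathcal J|=s,\ n_{\mathcal J}\ge i\}$ is closed under shifts. Each $\mathcal J$ lies in exactly $n_{\mathcal J}$ of these families, and (3) is additive. It therefore suffices to treat one shift-closed family $\Delta$ of $s$-subsets of $[K-1]$, with one symbol per user and per member of $\Delta$.

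#### 1) Constructing the Transmissions

For $\mathcal T=\pi_k(\mathcal J)$ with $\mathcal J\in\Delta$, let $z_{k,\mathcal T}$ be the symbol wanted by $k$ and known to $\mathcal T$. For all other $s$-subsets $\mathcal T$ of $[K]\setminus\{k\}$, set $z_{k,\mathcal T}=0$. Form the MAN sums
$$Y_{\mathcal E}=\sum_{k\in\mathcal E}z_{k,\mathcal E\setminus\{k\}},\qquad\mathcal E\subseteq[K],\ |\mathcal E|=s+1.$$

Choose distinct $\xi_1,\dots,\xi_K\in\mathbb F$, and let $\mathbf V=(\xi_j^{\,i-1})_{i,j\in[K]}$ be their Vandermonde matrix. Define
$$\Delta^+=\{\mathcal I\cup\{i\}:\mathcal I\in\Delta,\ i\in[K]\setminus\mathcal I\}.$$
The server sends
$$X_{\mathcal P}=\sum_{|\mathcal E|=s+1}\det(\mathbf V_{\mathcal P,\mathcal E})\,Y_{\mathcal E},\qquad\mathcal P\in\Delta^+. \tag{8}$$
The coefficients do not depend on the rankings.

If $\mathcal P=\mathcal I\cup\{i\}\in\Delta^+$, removing the largest element of $\mathcal P$ leaves either $\mathcal I$ or a shift of $\mathcal I$. Hence each member of $\Delta^+$ arises exactly once by adding a new largest element to a member of $\Delta$. Consequently,
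$$|\Delta^+|=\sum_{\mathcal J\in\Delta}(K-\max\mathcal J),$$
as required.

#### 2) Removing the Interference

Fix a user $k$, a set $\mathcal I\in\Delta$, and a set $\mathcal E$ of size $s+1$. The $k$-th unit row vector is the combination of the rows of $\mathbf V$ with coefficients $(\mathbf V^{-1})_{k,i}$. Append its restriction to $\mathcal E$ as a last row of $\mathbf V_{\mathcal I,\mathcal E}$. Computing the determinant once by linearity in that row, and once by expansion along it, gives
$$\sum_{i\notin\mathcal I}(\mathbf V^{-1})_{k,i}\det(\mathbf V_{\mathcal I\cup\{i\},\mathcal E})=\begin{cases}\det(\mathbf V_{\mathcal I,\mathcal E\setminus\{k\}}),&k\in\mathcal E,\\0,&k\notin\mathcal E.\end{cases}$$

All the symbols $X_{\mathcal I\cup\{i\}}$ were sent, so user $k$ can compute
$$\sum_{i\notin\mathcal I}(\mathbf V^{-1})_{k,i}X_{\mathcal I\cup\{i\}}=\sum_{|\mathcal T|=s,\ k\notin\mathcal T}\det(\mathbf V_{\mathcal I,\mathcal T})\,Y_{\mathcal T\cup\{k\}}.$$
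The user knows every term of $Y_{\mathcal T\cup\{k\}}$ other than $z_{k,\mathcal T}$. After removing those terms, it holds
$$\sum_{\mathcal J\in\Delta}\det(\mathbf V_{\mathcal I,\pi_k(\mathcal J)})\,z_{k,\pi_k(\mathcal J)},\qquad\mathcal I\in\Delta. \tag{9}$$

#### 3) Solving for the Desired Symbols

The system (9) has $|\Delta|$ equations in $|\Delta|$ unknowns.

**Lemma 1.** *For every ranking $\pi_k$, the matrix $\big(\det\mathbf V_{\mathcal I,\pi_k(\mathcal J)}\big)_{\mathcal I,\mathcal J\in\Delta}$ is invertible.*

*Proof.* Let $\mathbf A=(\xi_{\pi_k(j)}^{\,i-1})_{i,j\in[K-1]}$. Its leading principal minors are nonzero Vandermonde determinants. Hence $\mathbf A=\mathbf L\mathbf U$, with $\mathbf L$ lower triangular, $\mathbf U$ upper triangular, and both invertible.

For $s$-sets, write $\mathcal H\preceq\mathcal I$ if, for each $r$, the $r$-th smallest element of $\mathcal H$ is at most that of $\mathcal I$. In that case $\mathcal H$ is reached from $\mathcal I$ by shifts, lowering the elements in increasing order. Thus $\Delta$ is closed downward under $\preceq$.

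If the comparison fails at position $r$, the first $r$ rows of $\mathbf L_{\mathcal I,\mathcal H}$ are supported on its first $r-1$ columns. So $\det\mathbf L_{\mathcal I,\mathcal H}=0$ unless $\mathcal H\preceq\mathcal I$. Likewise, $\det\mathbf U_{\mathcal H,\mathcal J}=0$ unless $\mathcal H\preceq\mathcal J$. For $\mathcal I,\mathcal J\in\Delta$, the Cauchy–Binet formula therefore reduces to
$$\det\mathbf A_{\mathcal I,\mathcal J}=\sum_{\mathcal H\in\Delta}\det\mathbf L_{\mathcal I,\mathcal H}\,\det\mathbf U_{\mathcal H,\mathcal J}.$$
Order $\Delta$ by a linear extension of $\preceq$. The matrix in the lemma is then a product of two triangular matrices with nonzero diagonals. ∎

Every user thus decodes, which proves achievability in Theorem 2. The symbols were never assumed independent, so repeated requests cause no difficulty.

#### 4) Returning to the Caching Problem

Let $t\in[0:\alpha-1]$. As in [5], split each file $W_{f,\mathcal S}$ into $\binom\alpha t$ equal subfiles, one for each $t$-subset $\mathcal T$ of $\mathcal S$, and store that subfile at the users in $\mathcal T$. Each cache holds $(\alpha N/K)(t/\alpha)=M$ files.

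Given any demand, let user $k$ rank first the $\alpha-1$ other users interested in its requested file. Its missing subfiles are then indexed by the family $\Delta$ of all $t$-subsets of $[\alpha-1]$, which is closed under shifts. The family $\Delta^+$ consists of the $(t+1)$-sets with at most one element outside $[\alpha-1]$. The load is
$$\frac{\binom{\alpha-1}{t+1}+(\beta+1)\binom{\alpha-1}t}{\binom\alpha t}=\frac{\binom\alpha{t+1}+\beta\binom{\alpha-1}t}{\binom\alpha t},$$
which equals (2). Memory sharing gives the rest of the curve. This argument uses only the hypotheses of Corollary 1.1.

For Corollary 2.1, use the same rankings. A set $\mathcal J\subseteq[K-1]$ indexes a subfile of type
$$(a,b)=(|\mathcal J\cap[\alpha-1]|,\ |\mathcal J\setminus[\alpha-1]|).$$
A shift either preserves the type or changes it to $(a+1,b-1)$, so Theorem 2 applies.

The maximum of a uniform $r$-subset of $[n]$ has mean $r(n+1)/(r+1)$. The mean $\mu_{a,b}$ of $\max\mathcal J$ over sets of type $(a,b)$ is therefore $a\alpha/(a+1)$ if $b=0$, and $\alpha-1+b(\beta+1)/(b+1)$ otherwise. Hence
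$$\ell(a,b)=(1-a/\alpha)(K-\mu_{a,b}),\qquad a<\alpha. \tag{10}$$
A fraction $\binom\alpha a\binom\beta b\theta_{a,b}$ of the library has type $(a,b)$. The load given by (3) is thus
$$\sum_{a<\alpha,\ b}\binom{\alpha-1}a\binom\beta b\theta_{a,b}(K-\mu_{a,b})=\mathbb E[\ell(a,b)].\qquad∎$$

### B. A Detailed Example for the Delivery Scheme

Take $K=4$, $\alpha=3$ and $t=1$. Let $(\xi_1,\xi_2,\xi_3,\xi_4)=(0,1,\omega,\omega^2)$ in $\mathbb F_4$. Here $\Delta^+$ contains all pairs except $\{3,4\}$.

The symbols (8) are five independent linear functions of the six sums $Y_{jk}$. They all vanish at $Y_{jk}=\xi_j+\xi_k$, because $\sum_j\xi_j^r=0$ for $r=0,1,2$. Sending them is therefore equivalent to sending $Y_{jk}+(\xi_j+\xi_k)Y_{12}$ for the five pairs other than $\{1,2\}$.

Suppose that the users request files from classes $134$, $124$, $234$ and $234$, respectively. Write $z_{k,j}$ for the third of the file of user $k$ that is cached by user $j$. The transmissions are
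$$z_{1,3}+\omega z_{2,1},\qquad z_{1,4}+\omega^2z_{2,1},\qquad z_{3,2}+\omega^2z_{2,1},$$
$$z_{2,4}+z_{4,2}+\omega z_{2,1},\qquad z_{3,4}+z_{4,3}+z_{2,1}.$$
User 1 has $z_{2,1}$ in its cache. Users 3, 4 and 2 obtain it from the first, second and third transmissions, respectively. Once it is removed, each user reads off its remaining subfiles. The load is $5/3$, in agreement with (2).

*Remark.* At $t=\alpha-1$, the load (2) can also be reached with an MDS code, in the spirit of [13]. At $t=1$, the missing subfiles are the arcs of a directed graph of out-degree $\alpha-1$, and (2) saves $\binom\alpha2$ transmissions. The usual XOR code, which saves one transmission per cycle, would need $\binom\alpha2$ arc-disjoint cycles. For regular directed graphs, the existence of that many cycles is the statement conjectured by Alon, McDiarmid and Molloy [14]. The code (8) needs no cycle packing.

### C. Converse Bounds for a Given Placement

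We use the acyclic bound of [2], [3]. Fix distinct requests and an order of the users. Call a requested bit *counted* if every user that caches it comes strictly after the user that requests it. Then $RB$ is at least the number of counted bits. Indeed, given the broadcast and all other library bits, running the decoders in the chosen order recovers all counted bits.

In Theorem 2, take the cyclic rankings and the order $1,\dots,K$. The symbols indexed by $(k,\mathcal J)$ are counted exactly when $k+\max\mathcal J\le K$. Their number is (3), which completes that proof.

**Lemma 2.** *On the symmetric structure, every scheme with uncoded placement satisfies*
$$R\ge\mathbb E[\ell(a,b)]\qquad\text{and}\qquad R\ge\mathbb E\Big[\frac{K(1-a/\alpha)}{a+b+1}\Big].$$

*Proof.* We use the circular demands of [4]. Draw a uniform permutation $(u_1,\dots,u_K)$ of the users. Let $u_i$ request a uniform file of class $\{u_i,\dots,u_{i+\alpha-1}\}$, with indices modulo $K$. These classes are distinct because $1\le\alpha<K$. Each request is uniform on the user's FDS.

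Fix a bit of $W_{f,\mathcal S,\mathcal T}$ of type $(a,b)$. Each of the $\alpha-a$ users $k\in\mathcal S\setminus\mathcal T$ requests its file with probability $K/(\alpha N)$. Conditioned on this event, the set $\mathcal J$ of cyclic distances from $k$ to the members of $\mathcal T$ is uniform among sets of type $(a,b)$. The position of $k$ is uniform and independent of $\mathcal J$.

With the order $u_1,\dots,u_K$, the bit is therefore counted with conditional probability $(K-\mu_{a,b})/K$. Summing over $k$ and over the $NB$ bits, and using (10), gives the first bound. With an independent uniform order, the conditional probability is $1/(a+b+1)$, which gives the second. ∎

The first bound completes the proof of Corollary 2.1. For selfish placements it reads $R\ge\mathbb E[\ell(a,0)]$. The sequence $\ell(a,0)$ is convex and decreasing, and it equals (2) at $t=a$. Jensen's inequality for its linear interpolation, together with (1), recovers the converse of [4]. This completes Theorem 1 and Corollary 1.1.

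### D. Proof of Theorem 3

The upper bound follows by memory sharing between the MAN scheme and storing the whole FDS. For the lower bounds, we combine the two inequalities of Lemma 2.

#### 1) Combining the Two Bounds

Put $Q=K+1$ and $c=\beta+1$, so that $Q=\alpha+c$. For a type $(a,b)$, set
$$x=a+b+1,\qquad y=b+1,\qquad w=\alpha-x.$$
Then $1\le y\le\min\{x,c\}$ and $w+y=\alpha-a\ge0$. Define
$$G_0=\frac{Q(w+y)}x,\qquad G_1=\frac{c(w+y)}y,\qquad\rho(x)=\frac{\alpha(Q-x)}x=\frac{Qw}x+c.$$
Here $\rho(x)$ is $\alpha$ times the MAN load at $x-1$. Since $G_1\le\alpha\ell(a,b)$, Lemma 2 and (1) give
$$\mathbb E G_0\le\frac{\alpha Q}KR,\qquad\mathbb E G_1\le\alpha R,\qquad\mathbb Ex\le t+1. \tag{11}$$

For real $0<x_1\le x_0<\alpha$, write $w_i=\alpha-x_i$. Let $\lambda$ be the secant of $\rho$ at $x_1$ and $x_0$, or the tangent if they coincide. With $\sigma=\alpha Q/(x_0x_1)$,
$$\lambda(x)=\sigma(x_0+x_1-x)-\alpha,\qquad x\big(\rho(x)-\lambda(x)\big)=\sigma(x-x_0)(x-x_1). \tag{12}$$

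Since $Qw_0+cx_0=\alpha(Q-x_0)$, the quantity
$$G=\frac{Qw_0G_0+cx_0G_1}{\alpha(Q-x_0)}$$
is a convex combination of $G_0$ and $G_1$. Let $\Lambda=\rho(x)-G$, and put
$$p=Qy-cx,\qquad q=Qw_0y-cx_0w=w_0p+c\alpha(x-x_0).$$
We have $G_0-\rho=p/x$ and $G_1-\rho=-wp/(xy)$. Hence
$$x\Lambda=-\frac{pq}{\alpha(Q-x_0)y},\qquad\frac{pq}y=Q^2w_0y+\frac{c^2xx_0w}y-Qc(xw_0+x_0w). \tag{13}$$

Suppose that $x\le\alpha$. The arithmetic–geometric mean inequality gives $pq/y\ge-Qc(\sqrt{xw_0}-\sqrt{x_0w})^2$. Using $xw_0-x_0w=\alpha(x-x_0)$, we obtain
$$x\Lambda\le\Theta\,\sigma(x-x_0)^2,\qquad\Theta=\frac{cx_0x_1}{(Q-x_0)\Omega},\qquad\Omega=(\sqrt{xw_0}+\sqrt{x_0w})^2. \tag{14}$$
Since $\Omega\ge xw_0+x_0w\ge\alpha\min\{x_0,w_0\}$ and $c\le Q-x_0$,
$$cx_0\le w_0(Q-x_0)\quad\Longrightarrow\quad\Theta\le x_1/\alpha\le1. \tag{15}$$

#### 2) Proof of (6)

Take $x_0=x_1=t+1$. The hypothesis is $(Q-x_0)^2\ge Qc$. It implies $x_0<\alpha$, and it is equivalent both to the condition in (15) and to $\lambda(\alpha)\le0$.

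For $x\le\alpha$, (12), (14) and (15) give $G\ge\lambda(x)$. For $x>\alpha$, we have $G\ge0\ge\lambda(x)$. Averaging and using (11) yields $\alpha QR/K\ge\lambda(t+1)=\rho(t+1)$, which is (6).

#### 3) Proof of (5)

Now let $\lambda$ be the line extending a linear piece of $x\mapsto\alpha R_{\rm env}(x-1)$ that contains $t+1$. It is decreasing and satisfies $\lambda(\alpha+1)\le0$. At the integers in $[\alpha]$ it is at most $\rho$, with equality at one of them at least.

For $x\le\alpha$, we have $G_1\ge c\alpha/x\ge(c/K)\rho(x)$. Hence $G_1\ge(c/K)\lambda(x)$ for all types, and
$$R\ge\Big(1-\frac{\alpha-1}K\Big)R_{\rm env}(t).$$
This proves (5) for $\alpha<80$. Assume from now on that $\alpha\ge80$.

The quadratic $x(\rho(x)-\lambda(x))$ has positive leading coefficient and constant term $\alpha Q$. It is nonnegative on $[0:\alpha+1]$ and has a root in $[\alpha]$. Its roots therefore satisfy $0<x_1\le x_0\le x_1+1$ and $x_1\le\alpha$, and (12) holds. The condition $\lambda(\alpha+1)\le0$ becomes
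$$\beta x_0\le(w_1+1)(Q-x_0). \tag{16}$$
Replacing $x_0$ by $x_1$ in (16) gives
$$x_1\le(w_1+1)^2/\beta+w_1+1. \tag{17}$$
In particular $80\le\alpha\le w_1^2+4w_1+2$. So $w_1>7$ and $w_0>6$, and Step 1 applies. By (16),
$$\Theta\le\frac c\beta\cdot\frac{x_1(w_1+1)}\Omega. \tag{18}$$

We will show that every type satisfies
$$G+11G_0/Q\ge\lambda(x). \tag{19}$$
By (11), this gives $(1+12/K)R\ge R_{\rm env}(t)$, and hence (5). We may assume that $\lambda(x)>0$, so that $x\le\alpha$. Since $\rho(x)\ge\lambda(x)$, we may also assume that $\Lambda>0$, so that $pq<0$. Put $j=|x-x_0|$.

**Case 1: $x\le x_0$ and $j\le4$.** Since $q=w_0p-c\alpha j$, we must have $p>0$ and $0<-q<c\alpha j$. In particular $G_0>\rho$. Also,
$$\frac py=Q-\frac{cx}y\le\min\{\alpha,Q-x\}\le\frac{2\alpha(Q-x)}Q.$$
Thus (13) gives $\Lambda\le2j\rho/Q\le8G_0/Q$, and (19) follows.

**Case 2: $x\le x_0$ and $j>4$.** Here $x(\rho-\lambda)\ge\sigma j(j-1)\ge\frac34\sigma j^2$. By (14), it suffices to show that $\Theta\le3/4$. Since $x_0w\ge xw_0$,
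$$\Omega\ge x_0w+3xw_0\ge x_0\min\{\alpha,4w_0\},$$
where the last step uses linearity in $x\in[0,x_0]$. If $\alpha\le4w_0$, then $\Theta\le x_1/\alpha\le3/4$. Otherwise, (18) and $c\le2\beta$ give $\Theta\le(w_0+2)/(2w_0)<3/4$.

**Case 3: $x>x_0$.** Now $j\le w_0$, so
$$x(\rho-\lambda)=\sigma j(j+w_1-w_0)\ge\sigma j^2w_1/w_0. \tag{20}$$
Define
$$\kappa=\max\Big\{1,\frac{x_1(w_1+1)}{\alpha w_1}\Big\}=1+\frac{\max\{0,x_1-w_1^2\}}{\alpha w_1}.$$
By (17) and $w_1>7$, we have $\kappa=1$ if $\beta\ge2$, and $\kappa\le1+4/\alpha$ if $\beta=1$. We claim that
$$x\Lambda\le\kappa\sigma j^2w_1/w_0+2w. \tag{21}$$
This is immediate under the condition in (15). So assume that $cx_0>w_0(Q-x_0)$, which implies $x_0>w_0$.

Suppose first that $c^2xx_0w\ge Q^2w_0$. Then
$$\Omega\ge\alpha w_0+2Qw_0/c\ge\alpha w_0(1+2/c)\ge\alpha w_0c/\beta.$$
Hence (18) gives $\Theta\le\kappa w_1/w_0$, and (21) follows from (14).

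Suppose instead that $c^2xx_0w<Q^2w_0$. By (13), $pq/y$ increases with $y\ge1$, so
$$0<x\Lambda\le\frac{(cx-Q)(Qw_0-cx_0w)}{\alpha(Q-x_0)}.$$
The two factors in the numerator are $-p$ and $q$ at $y=1$. Both are positive because $q>w_0p$, and the first is at most $\alpha\beta$. To bound the second, note that $cx_0=2Q-2(Q-x_0)$ if $\beta=1$, whereas for $\beta\ge2$,
$$cx_0-2Q=(c-2)x_0-2(Q-x_0)\ge(Q-x_0)\Big(\frac{c-2}cw_0-2\Big)\ge0.$$
Since $w_0-2w\le(w_0-w)^2/w_0=j^2/w_0$, in both situations we get
$$x\Lambda\le\frac{\beta Qj^2}{(Q-x_0)w_0}+2w\le\sigma j^2\,\frac{x_1(w_1+1)}{\alpha w_0}+2w,$$
where the last step uses (16). This proves (21).

Combining (20), (21) and $w/x\le G_0/Q$ gives
$$G\ge\lambda-(\kappa-1)(\rho-\lambda)-2G_0/Q.$$
The middle term vanishes unless $\beta=1$. In that case $\rho\le2G_0$ and $Q=\alpha+2$, so it is at most $8G_0/\alpha\le9G_0/Q$. This proves (19) and the theorem. ∎

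### E. Proof of Corollary 3.1

The curve $R_{\rm env}$ follows the MAN curve up to a point $s^\star$ and then equals $\eta(\alpha-t)$, where $s^\star$ attains
$$\eta=\min_{s\in[0:\alpha-1]}\frac{K-s}{(s+1)(\alpha-s)}=\frac1{\alpha+1}\min_{s\in[0:\alpha-1]}\Big(\frac{K+1}{s+1}+\frac\beta{\alpha-s}\Big).$$
The last expression is convex in $s$. Minimizing over real $s\in(-1,\alpha)$ gives
$$\eta\ge\frac{(\sqrt{K+1}+\sqrt\beta)^2}{(\alpha+1)^2},$$
and shows that $s^\star/K\to\gamma_0$ and $K\eta\to1/\gamma_0^2$ when $\alpha/K\to\delta\in(0,1)$. The two limits now follow from Theorems 1 and 3.

For (7), the linear interpolation of $(\alpha-t)/(t+1)$ is convex and lies below the points defining $R_{\rm env}$, so it is at most $R_{\rm env}$. Also, $R_{\rm env}(t)\ge\eta(\alpha-t)$, with equality at $t=\alpha-1$. Theorem 1 then gives
$$\frac\beta{\alpha\eta}\le\sup_{0\le t<\alpha}\frac{R^\star_{\rm u,s}(t)}{R_{\rm env}(t)}\le1+\frac\beta{\alpha\eta}.$$
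With $r=\sqrt{\beta/K}$,
$$\frac\beta{\alpha\eta}\le\frac{\beta(\alpha+3)}{(\sqrt K+\sqrt\beta)^2}\le K\,\frac{r^2(1-r)}{1+r}+1.$$
This is asymptotically tight when $r$ converges in $(0,1)$. The function $r^2(1-r)/(1+r)$ is largest at $r=(\sqrt5-1)/2$, where it equals $(5\sqrt5-11)/2$. Finally, (5) allows $R_{\rm env}$ to be replaced by $R^\star_{\rm u}$ uniformly. ∎

## IV. Conclusions

For the symmetric FDS structure under uncoded placement, we determined the optimal selfish worst-case load exactly, and the optimal unselfish worst-case load up to a relative error $O(1/K)$. One fixed linear compression of the MAN sums serves every demand at the load of the Brunero–Elia converse. Without the selfish constraint, the preferences give a first-order gain only when the normalized cache size exceeds $1-\sqrt{1-\delta}$, and memory sharing then captures all of that gain. These results do not cover coded placement, nor do they give the optimal load of each individual demand.
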